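# Mixtures of Black Box Densities: Identifiability and Sharp Inverse Bounds for Normalizing Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A normalizing flow can approximate any distribution, so one might expect that the components of a mixture of flows cannot be recovered from the mixture. We study the model $\sum_{i=1}^k p_i^*h_i^*$ in which every $h_i^*$ is an unknown flow with activations such as tanh, sigmoid or SiLU, and the fitted networks may be arbitrarily over-parameterized. To each flow we attach a computable matrix function, its *precision field*. We prove that a linear inverse bound holds for every fitted architecture if and only if the true components have distinct precision fields. Under this generic condition, maximum likelihood recovers the weights and the component densities at the minimax rate $n^{-1/2}$. When the condition fails, one extra layer in two of the components makes this rate unattainable. Mixtures of affine coupling and autoregressive flows are identifiable, and learnable at a polynomial rate, without the condition. As an application, the inverse bounds for the deviating mixture model remain valid when its black box flow is unknown.

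## 1 Introduction

Mixture models are valued because their components can be read as subpopulations. Deep generative models are valued because they fit complicated data. It is natural to combine the two by giving each subpopulation its own network [23]. The difficulty is that one sufficiently large network can imitate the whole mixture [26], and two networks can exchange mass while their sum hardly changes. It is therefore unclear whether the fitted components mean anything.

Do, Ho and Nguyen [8] took a first step with the *deviating mixture model*
$$
(1-\lambda^*)h_0+\lambda^*F_*, \tag{1}
$$
where $h_0$ is a known black box density and $F_*$ is a finite mixture from a classical family. They closed by asking for a theory of identifiability and inverse bounds for mixtures of black box models. This paper gives such a theory for normalizing flows. We observe an i.i.d. sample from
$$
p_{G_*}=\sum_{i=1}^k p_i^*h_i^*,\qquad G_*=\sum_{i=1}^k p_i^*\delta_{h_i^*}, \tag{2}
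$$
where the weights and all the flow densities are unknown. Network weights are not identifiable, so we regard $G_*$ as a measure on densities.

**Relations to existing works.** Inverse bounds for parametric mixtures were developed in [13, 14, 15, 20]; see [21] for a recent survey. They rely on linear independence of the parameter derivatives of the kernel, or on an explicit description of its failure. Neither is available for networks with redundant units. The results on (1) in [8, 9, 11] all take $h_0$ as known.

Nonparametric mixtures are identifiable under product structure [1], grouped observations [28] or separation [2]. Even simple separated classes can require super-polynomially many samples [25]. The closest result for deep models is that of Kivva et al. [16], who identify a latent Gaussian mixture passed through one piecewise affine network. There the components share the network, and no rates are given. To our knowledge, no inverse bound was known for mixtures of different unknown flows.

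Several of our tools have precedents. Linear independence is the classical criterion for identifiability [30]. We verify it with Ax's theorem [3], in the manner of Risch's structure theorem [24]. Noetherian and analytic arguments entered learning theory through Watanabe [29] and Belkin and Sinha [5]. Gassiat and van Handel [12] obtained local entropy bounds for location mixtures. Grouping fitted atoms around true ones follows [19].

**Contributions.** We introduce a notion of distinguishability between flows and show that it is exactly the condition for a linear inverse bound to survive over-parameterization (Theorems 3.3 and 3.5). The main step is a decoupling inequality that holds uniformly over network weights, singular ones included (Theorem 3.2). It gives optimal rates for the maximum likelihood estimator (MLE), with no logarithmic factor and without knowledge of $k$ (Corollary 3.4). We also prove that affine autoregressive densities of all depths and widths are linearly independent (Theorem 2.5), and we remove the assumption that the flow $h_0$ in (1) is known (Theorem 4.1).

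**Organization.** Section 2 treats identifiability, Section 3 inverse bounds and rates, and Section 4 the model (1). Section 5 discusses limitations. All proofs are in the supplement.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $V(p,q)=\frac12\|p-q\|_1$ and $H(p,q)=2^{-1/2}\|\sqrt p-\sqrt q\|_2$, so that $V\le\sqrt2H$. For a set $\mathcal H$ of densities, $\mathcal E_k(\mathcal H)$ and $\mathcal O_k(\mathcal H)$ are the probability measures on $\mathcal H$ with exactly and at most $k$ atoms. A further subscript $c_0>0$ means that every atom has weight at least $c_0$. For $G=\sum p_i\delta_{h_i}$ and $G'=\sum p'_j\delta_{h'_j}$,
$$
W_1(G,G')=\min_q\sum_{i,j}q_{ij}V(h_i,h_j'),
$$
where $q$ runs over couplings of the weights. The constant $C$ may change from line to line, and $\lesssim$, $\asymp$ hide such constants.

## 2 Identifiability and distinguishability theory

We first specify the black boxes.

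**Definition 2.1.** A *gate* is a function $g(u)=\rho(e^u)$, where $\rho$ is a real rational function with no pole in $(0,\infty)$. A *network* is a finite list of functions on $\mathbb R^d$, called *nodes*, that begins with $1,x_1,\dots,x_d$. Each later node is either

- a linear combination of earlier nodes, whose real coefficients are the *network weights*, or
- a product $u\,g(v)$, where $u,v$ are earlier nodes and $g$ is a gate. We call $g(v)$ a *gate value*.

A *flow* is a diffeomorphism $S$ of $\mathbb R^d$ whose coordinates are nodes of a network. Its density is
$$
h_S=(2\pi)^{-d/2}J_S\,e^{-Q_S/2},\qquad J_S=|\det\nabla S|,\quad Q_S=|S|^2 .
$$

The functions $\exp$, $\tanh$, $\operatorname{sech}$ and the sigmoid $\sigma$ are gates. SiLU and Mish units, gated linear units and skip connections are therefore all allowed.

**Definition 2.2.** A flow is *autoregressive* if it is a composition of invertible affine maps and layers
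$$
y_j=x_j\,g_j(s_j)+t_j,\qquad j=1,\dots,d,
$$
where $g_j$ is a positive gate and $s_j,t_j$ are nodes of networks with inputs $x_1,\dots,x_{j-1}$.

This class contains the Gaussians, RealNVP [7] and masked autoregressive flows [22] with the above activations. For $d\ge2$ it is weakly dense in the set of all distributions [26].

To compare two flows, we differentiate them while holding the gate values fixed. Define the row vector $\mathsf Du$ by linearity and the rules
$$
\mathsf D1=0,\qquad \mathsf Dx_j=e_j^\top,\qquad \mathsf D\big(u\,g(v)\big)=g(v)\,\mathsf Du .
$$
Let $M_S$ be the matrix with rows $\mathsf DS_j$. By induction on the nodes,
$$
S(x)=M_S(x)\,x+b_S(x), \tag{3}
$$
where the entries of $M_S$ and $b_S$ are polynomials in the gate values.

**Definition 2.3.** The *precision field* of a flow is $\Lambda_S=M_S^\top M_S$. A mixture of flows is *distinguishable* if no two of its components have identical precision fields.

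**Example 2.4.** (a) The precision field of $N(\mu,\Sigma)$ is the constant $\Sigma^{-1}$.

(b) For autoregressive flows, $\det\Lambda_S=J_S^2$ (Lemma B.3). Two such flows are distinguishable as soon as $J_S\ne J_{S'}$ at a single point.

(c) Suppose the network weights range over a connected open set and $\Lambda$ is not the same for all of them. Then the pairs with identical precision fields lie in the zero set of a nonzero analytic function. Hence almost every mixture is distinguishable.

**Theorem 2.5.** (a) *The field $\Lambda_S$ depends only on the density $h=h_S$, and we denote it by $\Lambda_h$. If two finite mixtures of flows satisfy $\sum_ip_ih_i=\sum_jp'_jh'_j$, then for every matrix function $\Lambda$,*
$$
\sum_{i:\,\Lambda_{h_i}=\Lambda}p_ih_i=\sum_{j:\,\Lambda_{h'_j}=\Lambda}p'_jh'_j .
$$
*In particular, a distinguishable mixture of $k$ flows has no other representation with at most $k$ flows.*

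(b) *Distinct autoregressive densities are linearly independent, even with polynomial coefficients. Hence all finite mixtures of autoregressive flows are identifiable.*

Derivatives of Gaussian densities are polynomial multiples of those densities. Part (b) therefore shows that no non-Gaussian autoregressive $h_0$ lies in their span, which is the property of $h_0$ required in [8]. The next example shows that part (b) does not extend to all flows.

**Example 2.6.** Let $\chi(x)=\prod_j\operatorname{sech}x_j$. For $d=2$ and small $t\neq0$, put $v=t\chi$ and
$$
S_t(x)=(x_1\operatorname{sech}v-x_2\tanh v,\ \ x_1\tanh v+x_2\operatorname{sech}v).
$$
This is a flow, since $\nabla S_t=I+O(t)$ uniformly. It rotates $x$ by the angle $\alpha_t=\arcsin\tanh(t\chi)$, so in polar coordinates $J_{S_t}=1+\partial_\varphi\alpha_t$. The angle is odd in $t$ and is not a radial function. Thus $\frac12h_{S_t}+\frac12h_{S_{-t}}$ is the standard Gaussian density, although neither component is.

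**ReLU networks.** Part (b) also fails for ReLU units. For the flows $(x_1,x_2+a(x_1))$, the equally weighted mixtures with $a=\pm x_1$ and with $a=\pm|x_1|$ coincide. Distinct weights prevent such an exchange.

**Corollary 2.7.** *Allow ReLU units in the networks $s_j,t_j$ of Definition 2.2. Suppose that a mixture of $k$ such flows has pairwise distinct weights, and that no two components agree on a nonempty open set. Then it has no other representation with at most $k$ such flows.*

## 3 Inverse bounds and convergence rates

### 3.1 MLE for mixtures of flows

An *architecture* is a network whose weights are real-analytic functions of a parameter $\theta$ in an open set $U\subset\mathbb R^q$, and which defines a flow $S_\theta$ for every $\theta\in U$. We write $h_\theta$ for the density. We require that for every compact $\Theta\subset U$ there is a constant $C$ such that the following hold on $\Theta\times\mathbb R^d$.

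- **A1.** For each gate value $g(v)$, either $g$ is a bounded function or $|v|\le C$.
- **A2.** $|S_\theta(x)|\ge|x|/C-C$ and $J_{S_\theta}(x)\ge1/C$.

RealNVP and masked autoregressive flows with the above activations satisfy these conditions when their log-scales pass through a bounded activation. Indeed, $M_S$, $M_S^{-1}$ and $b_S$ in (3) are then bounded. The conditions also hold for contractive residual layers [4] with bounded gates, and they are preserved under composition.

A *model* $\mathcal H$ is a finite union of sets $\{h_\theta:\theta\in\Theta\}$, each given by an architecture and a compact $\Theta\subset U$. It is *autoregressive* if its architectures are. We assume nothing about injectivity of $\theta\mapsto h_\theta$ or about Fisher information.

Let $\widehat G_{n,K}$ maximize the likelihood of $n$ observations over $\mathcal O_{K,c_0}(\mathcal H)$.

**Theorem 3.1.** *There is $C=C(\mathcal H,K,c_0)$ such that for all $G_*\in\mathcal O_{K,c_0}(\mathcal H)$, $n\ge1$ and $\epsilon>0$,*
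$$
\mathbb P_{G_*}\big(H(p_{\widehat G_{n,K}},p_{G_*})>\epsilon\big)\le Ce^{-n\epsilon^2/C}.
$$
*Without a lower bound on the weights, the MLE over $\mathcal O_K(\mathcal H)$ has Hellinger risk $O(\sqrt{\log n/n})$, uniformly in $G_*\in\mathcal O_K(\mathcal H)$. Both statements also hold for the MLE over a closed subclass containing $G_*$.*

### 3.2 Inverse bounds in the distinguishable setting

We measure distinguishability by
$$
\Delta(h,h')=\sup_{|x|\le1}\|\Lambda_h(x)-\Lambda_{h'}(x)\|_{\rm op}.
$$
By analyticity, $\Delta(h,h')=0$ only if $\Lambda_h=\Lambda_{h'}$ everywhere. We call $G_*$ *$\delta$-distinguishable* if $\Delta(h_i^*,h_j^*)\ge\delta$ for all $i\ne j$.

The central inequality says that groups of flows with different precision fields cannot cancel each other, however much cancellation occurs inside each group.

**Theorem 3.2 (Decoupling).** *For every model $\mathcal H$, integer $m$ and $\delta>0$ there is a constant $C$ with the following property. Let $h_1,\dots,h_m\in\mathcal H$ and $I\subset\{1,\dots,m\}$ satisfy $\Delta(h_i,h_j)\ge\delta$ whenever $i\in I$ and $j\notin I$. Then for all $c\in\mathbb R^m$,*
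$$
\Big\|\sum_{i\in I}c_ih_i\Big\|_1\le C\,\Big\|\sum_{i=1}^mc_ih_i\Big\|_1 .
$$

**Proof sketch.** Both norms are equivalent to norms of finitely many analytic functions of the parameters. If the inequality fails, it therefore fails along an analytic curve. The leading Taylor coefficient along that curve, whatever its order, gives an identity $\sum_iR_ie^{-Q_i/2}=0$ with each $R_i$ built from $x$ and gate values. Relative to the gate values, the input of every gate is of degree at most one in $x$, whereas $Q_i$ has the quadratic part $x^\top\Lambda_ix$. By Ax's theorem the identity splits according to these quadratic parts, which gives a contradiction.

Given $G=\sum_jp_j\delta_{h_j}$, assign each $h_j$ to a $\Delta$-nearest atom of $G_*$. Let $I_i$ be the set of indices assigned to $h_i^*$, and define
$$
\mathcal D(G,G_*)=\sum_{i=1}^k\Big\|\sum_{j\in I_i}p_jh_j-p_i^*h_i^*\Big\|_1 .
$$

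**Theorem 3.3.** *Let $\mathcal H$ be a model and let $G_*\in\mathcal E_k(\mathcal H)$ be $\delta$-distinguishable.*

(a) *(Over-fitted.) For $K\ge k$ there is $C=C(\mathcal H,K,\delta)$ such that for all $G\in\mathcal O_K(\mathcal H)$,*
$$
2V(p_G,p_{G_*})\le\mathcal D(G,G_*)\le C\,V(p_G,p_{G_*}).
$$

(b) *(Exact-fitted.) If the weights of $G_*$ are at least $c_0$, there is $C=C(\mathcal H,k,\delta,c_0)$ such that for all $G\in\mathcal O_k(\mathcal H)$,*
$$
V(p_G,p_{G_*})\le W_1(G,G_*)\le C\,V(p_G,p_{G_*}).
$$

The exponent is one for every depth, width and number of extra components, and the constants are uniform in $G_*$. By Example 2.6, the grouping in part (a) cannot be dropped. It can, however, be replaced by an estimate of $k$. Let $\hat k$ be the smallest $j\le K$ with $H(p_{\widehat G_{n,j}},p_{\widehat G_{n,K}})\le n^{-1/4}$.

**Corollary 3.4.** *Uniformly over $k\le K$ and $\delta$-distinguishable $G_*\in\mathcal E_{k,c_0}(\mathcal H)$,*
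$$
\mathbb E\,\mathcal D(\widehat G_{n,K},G_*)+\mathbb E\,W_1(\widehat G_{n,k},G_*)+\mathbb E\,W_1(\widehat G_{n,\hat k},G_*)\le Cn^{-1/2}.
$$
*If $k\ge2$, $c_0<1/k$ and this class is nonempty, every estimator has worst-case $W_1$ risk $\gtrsim n^{-1/2}$ on it.*

### 3.3 Inverse bounds in the non-distinguishable setting

When two precision fields coincide, a larger network can compute the likelihood ratio of the two components, up to Jacobian factors. It can then use this ratio to trade mass between them.

**Theorem 3.5.** *Suppose that $G_*\in\mathcal E_k(\mathcal H)$ is not distinguishable. Then there are an integer $m\ge1$, a model $\mathcal H'\supset\mathcal H$ obtained by adding one residual layer to two of the components, and measures $G_t\in\mathcal E_k(\mathcal H')$ with the same weights as $G_*$, such that as $t\downarrow0$,*
$$
W_1(G_t,G_*)\asymp t^m,\qquad H(p_{G_t},p_{G_*})=O(t^{m+1}).
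$$
*Consequently, every estimator has worst-case $W_1$ risk $\gtrsim n^{-m/(2m+2)}$ on every neighborhood of $G_*$ in $\mathcal E_k(\mathcal H')$. If $\mathcal H$ is autoregressive, one can take $m=1$, and the lower bound is $n^{-1/4}$.*

Theorems 3.3 and 3.5 together give the characterization announced in the abstract. **The bound $V(p_G,p_{G_*})\gtrsim W_1(G,G_*)$ holds on $\mathcal O_k(\mathcal H)$ for every model $\mathcal H$ containing the atoms of $G_*$ if and only if $G_*$ is distinguishable.**

For autoregressive models, a weaker bound needs no condition at all.

**Theorem 3.6.** *For every autoregressive model $\mathcal H$ and every $K$ there are $r\ge1$ and $C$ such that*
$$
W_1(G,G')^r\le C\,V(p_G,p_{G'})\qquad\text{for all }G,G'\in\mathcal O_K(\mathcal H).
$$
*Hence the MLE over $\mathcal O_K(\mathcal H)$ has $W_1$ risk $O((\log n/n)^{1/(2r)})$, uniformly over that class.*

## 4 Deviating mixtures with an unknown black box

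We return to (1), now with $h_0$ estimated from the same sample. Let $\mathcal F$ be the set of Gaussian densities whose mean and positive definite covariance lie in a given compact set.

**Theorem 4.1.** *Let $\mathcal H$ be a model and let $h_0\in\mathcal H$ have a nonconstant precision field. For all $h\in\mathcal H$, $\lambda\in[0,1]$, $\lambda^*\in[0,1-c_0]$, and all mixtures $F,F_*$ of at most $K$ members of $\mathcal F$,*
$$
V\big((1-\lambda)h+\lambda F,\ (1-\lambda^*)h_0+\lambda^*F_*\big)\asymp V(h,h_0)+|\lambda-\lambda^*|+(\lambda+\lambda^*)V(F,F_*).
$$
*The constants depend only on $\mathcal H,\mathcal F,h_0,K$ and $c_0$.*

The hypothesis holds for every autoregressive $h_0$ with nonconstant Jacobian determinant. The Gaussians may have equal covariances, and $\lambda^*$ may tend to zero.

Any inverse bound for ordinary Gaussian mixtures, such as those of [14, 15], can be substituted for $V(F,F_*)$. This gives the bounds of [8, Theorems 3.3–3.5] for Gaussian deviations, with the same exponents and with $h_0$ unknown. By Theorem 3.1, the MLE also attains the rates obtained there.

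## 5 Discussion

The components of a mixture of flows are statistically meaningful, although a single flow can approximate the mixture. Their precision fields decide whether the parametric rate survives over-parameterization.

The results have three limitations. First, the constants and the exponent in Theorem 3.6 come from compactness and Noetherian arguments. They are not effective, and they may grow quickly with the size of the networks. Second, we assume a well-specified model and a global maximizer of the likelihood. Third, for ReLU units we prove identifiability only, and non-invertible generators are not covered. Effective constants and inverse bounds for ReLU flows are natural next questions.

---

# Supplement

Appendix A states the published results that we use. Appendix B proves the results of Section 2, and Appendix C those of Sections 3 and 4.

## A Quoted results

**(F1) Ax** [3, Theorem 3]. Consider a field of characteristic zero with derivations $\partial_1,\dots,\partial_d$ and common field of constants $\mathbb K$. Let $v_j$ and $z_j\neq0$, $j\le r$, satisfy $\partial_lz_j=z_j\partial_lv_j$. If the $v_j$ are $\mathbb Q$-linearly independent modulo $\mathbb K$, then $\mathbb K(v,z)$ has transcendence degree at least $r+\operatorname{rank}(\partial_lv_j)$ over $\mathbb K$.

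**(F2) Frisch** [10, Théorème I.9]. The ring of germs of real-analytic functions along a compact cube in $\mathbb R^q$ is Noetherian.

**(F3) Malgrange** [18, Chapter VI]. For open $O\subset\mathbb R^q$, an ideal of $C^\infty(O)$ generated by finitely many real-analytic functions is closed in the Fréchet topology.

**(F4) Curve selection** [17]. If $z$ lies in the closure of a semianalytic set $Z$, there is a real-analytic curve $\gamma$, defined near $0$, with $\gamma(0)=z$ and $\gamma(t)\in Z$ for small $t>0$.

**(F5) Łojasiewicz inequality** [6, Theorem 6.4]. Let $f_1,f_2$ be continuous subanalytic functions on a compact subanalytic set, with $f_1^{-1}(0)\subset f_2^{-1}(0)$. Then $|f_2|^r\le C|f_1|$ for some $r,C>0$.

**(F6) MLE rates** [27, Theorem 7.4 and Lemma 4.2]. Consider a class of densities containing the true density $p_*$, and put $\bar p=(p+p_*)/2$. Then $H(p,p_*)\le4H(\bar p,p_*)$. Let $N(u,\epsilon)$ be the $L^2$ bracketing number at size $u$ of $\{\sqrt{\bar p}:H(\bar p,p_*)\le\epsilon\}$. Suppose that
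$$
\Psi(\epsilon)\ge\epsilon\vee\int_0^\epsilon\sqrt{\log N(u,\epsilon)}\,du
$$
and that $\Psi(\epsilon)/\epsilon^2$ is nonincreasing. For a universal constant $c$, the MLE satisfies $\mathbb P(H(\hat p,p_*)>\epsilon)\le ce^{-n\epsilon^2/c^2}$ whenever $\sqrt n\epsilon^2\ge c\Psi(\epsilon)$.

## B Proofs of Section 2

Let $\mathcal N$ be the set of nodes of all networks. Let $\mathcal R$ be the real algebra generated by all gate values, and let $\mathcal P=\mathcal R[x_1,\dots,x_d]$. These are sets of real-analytic functions on $\mathbb R^d$. Networks can be concatenated, and a node can be multiplied by any gate value. Together with the induction giving (3), this shows that
$$
\mathcal N=\mathcal R+\mathcal Rx_1+\dots+\mathcal Rx_d. \tag{4}
$$

### B.1 Three lemmas

**Lemma B.1.** *Let $w_1,\dots,w_m\in\mathcal P$ have nonconstant pairwise differences. If $\sum_iP_ie^{w_i}=0$ with $P_i\in\mathbb R[x]$, then every $P_i$ is zero.*

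*Proof.* Let $L$ be the finite set consisting of $x_1,\dots,x_d$, the $w_i$, and all nodes of the networks used to write the $w_i$. Every element of $L$ lies in the field $\mathbb R(x,e^u:u\in L)$.

Modulo constant functions, the additive group generated by $L$ is finitely generated and torsion-free. Choose integer combinations $v_1,\dots,v_r$ of elements of $L$ that form a basis of it. For each $u\in L$, the function $e^u$ is a positive constant times a Laurent monomial in $e^{v_1},\dots,e^{v_r}$. Hence every $v_j$ lies in $\mathbb R(x,e^{v_1},\dots,e^{v_r})$.

Each $x_l$ is an integer combination of the $v_j$ plus a constant, so $(\partial_lv_j)$ has rank $d$. Apply (F1) in the fraction field of the real-analytic functions on $\mathbb R^d$, whose field of constants is $\mathbb R$. It shows that $\mathbb R(x,e^{v_1},\dots,e^{v_r})$ has transcendence degree at least $d+r$. Its $d+r$ generators are therefore algebraically independent. The $e^{w_i}$ are constant multiples of distinct Laurent monomials in the $e^{v_j}$, and the claim follows. ∎

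**Lemma B.2.** (a) *Two flows satisfy $\Lambda_S=\Lambda_{S'}$ if and only if $Q_S-Q_{S'}\in\mathcal N$.*

(b) *Let $S_1,\dots,S_m$ be flows and let $R_i\in\mathcal P$ satisfy $\sum_iR_ie^{-Q_{S_i}/2}=0$. Then for every $\Lambda$,*
$$
\sum_{i:\,\Lambda_{S_i}=\Lambda}R_ie^{-Q_{S_i}/2}=0 .
$$

*Proof.* Call $\sum_lc_le^{u_l}$, with finitely many $c_l\in\mathbb R$ and $u_l\in\mathcal N$, an exponential sum. These sums form a ring, and every element of $\mathcal R$ is a quotient of two of them.

(a) We first show that $\sum_\alpha r_\alpha x^\alpha=0$ with $r_\alpha\in\mathcal R$ forces every $r_\alpha$ to vanish. After multiplication by a common denominator, we may write $r_\alpha=\sum_lc_{\alpha l}e^{u_l}$, where the $u_l$ have nonconstant pairwise differences. Lemma B.1 gives $\sum_\alpha c_{\alpha l}x^\alpha=0$ for each $l$, so all $c_{\alpha l}$ vanish.

Thus the coefficients of a polynomial over $\mathcal R$ are determined by the function that it represents. By (3),
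$$
Q_S=x^\top\Lambda_Sx+2b_S^\top M_Sx+|b_S|^2. \tag{5}
$$
Since $\Lambda_S$ is symmetric, (a) follows from (4).

(b) Choose a nonzero exponential sum $E$ such that $ER_i=\sum_lP_{il}e^{u_{il}}$ for every $i$, with $P_{il}\in\mathbb R[x]$ and $u_{il}\in\mathcal N$. Then
$$
\sum_{i,l}P_{il}\,e^{u_{il}-Q_{S_i}/2}=0 .
$$
Group the terms whose exponents differ by constants. By Lemma B.1, each group sums to zero. If terms with indices $i$ and $j$ are in one group, then $Q_{S_i}-Q_{S_j}\in\mathcal N$, so $\Lambda_{S_i}=\Lambda_{S_j}$ by (a). Add the groups belonging to a given $\Lambda$ and divide by $E$. ∎

**Lemma B.3.** *For an autoregressive flow, $\det M_S=\det\nabla S$.*

*Proof.* For an affine map, $M_S=\nabla S$. For a layer in Definition 2.2, both matrices are lower triangular with diagonal entries $g_j(s_j)$. Induction on the nodes of $S'$ gives the chain rule $M_{S'\circ S}=(M_{S'}\circ S)M_S$. Hence the equality is preserved under composition. ∎

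### B.2 Proof of Theorem 2.5

The derivative of a gate is a gate, since $g'(u)=e^u\rho'(e^u)$. By induction, the partial derivatives of nodes lie in $\mathcal P$. The determinant of $\nabla S$ has constant sign, so $J_S\in\mathcal P$.

(a) If $h_S=h_{S'}$ and $\Lambda_S\ne\Lambda_{S'}$, Lemma B.2(b) gives $h_S=0$, which is impossible. The equality of the partial sums is Lemma B.2(b) applied to the difference of the two mixtures.

If the first mixture has $k$ distinct precision fields, the second must have a component with each of them. If it has at most $k$ components, it has exactly one for each field. Then $p_ih_i=p'_ih'_i$ after relabeling, and integration gives $p_i=p'_i$.

(b) Suppose that $\sum_iP_ih_{S_i}=0$, with distinct densities and $P_i\in\mathbb R[x]$. By Lemma B.2(b), we may assume that all $S_i$ have the same precision field $\Lambda$. By Lemma B.3, they then share the Jacobian factor $\sqrt{\det\Lambda}>0$. Hence $\sum_iP_ie^{-Q_{S_i}/2}=0$.

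If $Q_{S_i}-Q_{S_j}$ were constant for some $i\ne j$, the two densities would be proportional and therefore equal. So Lemma B.1 applies, and every $P_i$ vanishes. ∎

### B.3 Proof of Corollary 2.7

We use analytic continuation from one activation region, as in [16]. Consider two representations as in the statement.

For a continuous function $v$, the union of $\{v>0\}$ and the interior of $\{v\le0\}$ is open and dense. Intersect these sets over the inputs $v$ of all ReLU units in both representations. Every point of the resulting dense open set lies in a ball $B$ on which each unit acts as the identity or as zero.

Making these replacements produces autoregressive flows in the sense of Definition 2.2, whose densities agree with the original ones on $B$. The two new mixtures agree on $B$, hence everywhere by analyticity. The first has $k$ distinct components by hypothesis. By Theorem 2.5(b), the second has the same $k$ components and weights.

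The weights are distinct, so the matching of components does not depend on $B$. Matched original densities thus agree on a dense set. They are continuous, because their Jacobian factors are constant multiples of products of the scales $g_j(s_j)$. Hence they agree everywhere. ∎

## C Proofs of Sections 3 and 4

A compact parameter set can be covered by finitely many closed cubes inside its domain. When proving inverse bounds and entropy bounds, we may therefore enlarge $\mathcal H$ and assume that its parameter sets are closed cubes.

### C.1 Two analytic lemmas

**Lemma C.1.** *For an architecture, $h_\theta(x)$ is real-analytic in $(\theta,x)$. For each fixed $\theta$ and multi-index $\alpha$, we have $\partial_\theta^\alpha h_\theta\in\mathcal P\,e^{-Q_{S_\theta}/2}$. For each $\alpha$, locally uniformly in $\theta$,*
$$
|\partial^\alpha_\theta h_\theta(x)|\le C(1+|x|)^Ch_\theta(x),\qquad h_\theta(x)\le Ce^{-|x|^2/C}. \tag{6}
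$$
*The same bounds hold for $p_\omega=\sum_jp_jh_{\theta_j}$ and for $\sqrt{p_\omega}$, as functions of $\omega=(p_j,\theta_j)_j$ on the set where all $p_j>0$.*

*Proof.* By induction, each partial derivative of a node in $(\theta,x)$ is a polynomial in $x$, in derivatives of the network weights, and in functions $g^{(l)}(v)$, where $g(v)$ is a gate value of the network. The determinant of $\nabla S_\theta$ never vanishes. This proves the first two assertions.

If $g$ is bounded, then $\rho$ has no pole at $0$ or $\infty$, and the same is true of $y\rho'(y)$. So every derivative of a bounded gate is bounded. By A1, each $g^{(l)}(v)$ is therefore bounded, and the factor multiplying $e^{-Q_{S_\theta}/2}$ grows at most polynomially. Now A2 gives (6).

The bounds for $p_\omega$ follow by summation, using $h_{\theta_j}\le p_\omega/p_j$. Each derivative of $\sqrt{p_\omega}$ is $\sqrt{p_\omega}$ times a polynomial in the ratios $\partial^\beta p_\omega/p_\omega$, which gives the remaining bounds. ∎

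The next lemma replaces integral norms by finitely many point evaluations.

**Lemma C.2.** *Let $f$ be real-analytic on $U\times\mathbb R^d$, with $U$ open. Suppose that each derivative $\partial_\omega^\alpha f(\omega,x)$ is bounded by some $Ce^{-|x|^2/C}$, locally uniformly in $\omega$. For every compact $\Omega\subset U$ there are a finite set $X\subset\mathbb R^d$ and a constant $C$ such that*
$$
a(\omega)=\Big(\sum_{y\in X}f(\omega,y)^2\Big)^{1/2}
$$
*satisfies, for all $\omega\in\Omega$ and $x\in\mathbb R^d$,*
$$
|f(\omega,x)|\le Ce^{-|x|^2/C}a(\omega),\qquad a(\omega)\asymp\|f(\omega,\cdot)\|_1\asymp\|f(\omega,\cdot)\|_2 . \tag{7}
$$

*Proof.* **Step 1: Finitely many generators.** Cover $\Omega$ by finitely many closed cubes $B$, each contained in an open cube $O$ with $\overline O\subset U$. Fix one such pair. By (F2), the ideal of germs along $\overline O$ generated by all $f(\cdot,x)$ is generated by finitely many of them, say $f_l=f(\cdot,y_l)$ for $l\le N$. Hence every $f(\cdot,x)$ belongs to
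$$
\mathcal I=\sum_lf_l\,C^\infty(O).
$$

**Step 2: Division with bounds.** By (F3), $\mathcal I$ is a Fréchet space. The continuous surjection $\psi\mapsto\sum_l\psi_lf_l$ from $C^\infty(O)^N$ onto $\mathcal I$ is therefore open. So the image of $\{\psi:\sup_B|\psi|<1\}$ contains a set $\{\phi\in\mathcal I:\|\phi\|_{C^r(B')}<1/C\}$, for some $r$ and some compact $B'\subset O$. Scaling and the Cauchy–Schwarz inequality give
$$
|\phi(\omega)|\le C\|\phi\|_{C^r(B')}\Big(\sum_lf_l(\omega)^2\Big)^{1/2},\qquad \phi\in\mathcal I,\ \omega\in B. \tag{8}
$$
Let $X$ consist of the points $y_l$ from all the cubes. Taking $\phi=f(\cdot,x)$ proves the pointwise bound in (7). Both integral norms are thus at most $Ca(\omega)$.

**Step 3: The reverse inequality.** For $y\in X$ and $|x-y|\le1$, apply (8) to $\phi=f(\cdot,x)-f(\cdot,y)$. This gives
$$
|f(\omega,x)-f(\omega,y)|\le C|x-y|\,a(\omega).
$$
Some $y\in X$ has $|f(\omega,y)|\ge a(\omega)/\sqrt{\#X}$. Hence $|f(\omega,\cdot)|\ge a(\omega)/(2\sqrt{\#X})$ on a ball around $y$ whose radius does not depend on $\omega$. Integrating over this ball completes the proof. ∎

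### C.2 Proof of Theorem 3.1

**Step 1: A finite-dimensional embedding.** The class of mixture densities is a finite union of families $p_\omega$, one for each number of components and each choice of their architectures. In each family, $\omega$ ranges over a compact set on which the weights are positive.

By Lemma C.1, Lemma C.2 applies to $\sqrt{p_\omega}-\sqrt{p'_{\omega'}}$ for every pair of families. Let $X$ be the union of the resulting finite sets, and put $A(p)=(\sqrt{p(y)})_{y\in X}$. By (7), all densities $p,p'$ in the class satisfy
$$
|\sqrt{p(x)}-\sqrt{p'(x)}|\le Ce^{-|x|^2/C}|A(p)-A(p')|,\qquad |A(p)-A(p')|\le C\,H(p,p'). \tag{9}
$$

**Step 2: Local entropy.** By (9), the image under $A$ of $\{p:H(p,p_*)\le4\epsilon\}$ lies in a Euclidean ball of radius $C\epsilon$. It therefore contains an $\eta$-net with at most $(1+C\epsilon/\eta)^{\#X}$ points. For each net point $A(p')$, form the bracket $\sqrt{p'}\pm C\eta e^{-|x|^2/C}$. These brackets cover the corresponding functions $\sqrt p$ and have $L^2$ size at most $C\eta$.

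The map $s\mapsto\sqrt{(s_+^2+p_*(x))/2}$ is nondecreasing and 1-Lipschitz. It turns these into brackets for $\sqrt{\bar p}$ of no larger size. Thus, in the notation of (F6),
$$
N(u,\epsilon)\le(1+C\epsilon/u)^{\#X}.
$$
We may take $\Psi(\epsilon)=C\epsilon$, uniformly in $p_*$. Then (F6) gives the tail bound for $\epsilon\ge C/\sqrt n$. Enlarging $C$ covers smaller $\epsilon$.

**Step 3: Unrestricted weights.** The number $\sqrt{p_G(x)}$ is the Euclidean norm of the vector $(\sqrt{p_j}\sqrt{h_{\theta_j}(x)})_j$. By Lemma C.1, it is Lipschitz in $(\sqrt{p_j},\theta_j)_j$ with constant $Ce^{-|x|^2/C}$. Hence $\log N(u,\epsilon)\le C\log(e/u)$ for $u\le1$. Now (F6), with $\Psi(\epsilon)=C\epsilon\sqrt{\log(e/\epsilon)}$ for $\epsilon\le1$, gives the second assertion. Both entropy bounds pass to subclasses. ∎

### C.3 Proof of Theorem 3.2

**Step 1: Reduction to analytic functions.** There are finitely many choices of $I$ and of the architectures of $h_1,\dots,h_m$, so we fix them. By homogeneity, assume $|c|\le1$. Let $\Omega$ be the set of $\omega=(c,\theta_1,\dots,\theta_m)$ satisfying the hypotheses. It is compact, because $\Delta(h_{\theta_i},h_{\theta_j})$ is continuous in the parameters. Put
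$$
f(\omega,x)=\sum_{i=1}^mc_ih_{\theta_i}(x),\qquad f_I(\omega,x)=\sum_{i\in I}c_ih_{\theta_i}(x).
$$
Apply Lemma C.2 to both functions on a compact neighborhood of $\Omega$, and call the resulting functions $a$ and $a_I$. It suffices to prove $a_I\le Ca$ on $\Omega$.

**Step 2: Curve selection.** Suppose that this fails. Then there are $\omega_\nu\to\omega_0$ in $\Omega$ with $a(\omega_\nu)<a_I(\omega_\nu)/\nu$. So $(\omega_0,0)$ lies in the closure of the semianalytic set
$$
Z=\{(\omega,s):a(\omega)^2<s^2a_I(\omega)^2\}.
$$
By (F4), there is an analytic curve $(\omega(t),s(t))$ that starts at $(\omega_0,0)$ and lies in $Z$ for small $t>0$.

The function $a_I(\omega(t))^2$ is a finite sum of squares of the analytic functions $f_I(\omega(t),y)$, and it is positive for small $t>0$. Let $N\ge0$ be the smallest order of vanishing of these functions at $t=0$, attained at $y=y_0$. Then $a_I(\omega(t))\asymp t^N$. Since $s(0)=0$, we obtain $a(\omega(t))=O(t^{N+1})$. By (7), $f(\omega(t),x)=O(t^{N+1})$ for every $x$.

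**Step 3: Splitting the leading coefficient.** Let $S_i$ be the flow with parameter $\theta_i(0)$. By Lemma C.1 and the chain rule,
$$
\frac{d^N}{dt^N}\Big|_{t=0}c_i(t)h_{\theta_i(t)}=R_ie^{-Q_{S_i}/2},\qquad R_i\in\mathcal P .
$$
By Step 2, these $m$ functions sum to zero. Since $\omega_0\in\Omega$, we have $\Lambda_{S_i}\ne\Lambda_{S_j}$ for $i\in I$ and $j\notin I$. Lemma B.2(b) shows that the sum over $i\in I$ also vanishes. Hence the $N$th derivative of $f_I(\omega(t),y_0)$ at $0$ is zero, contrary to the choice of $N$ and $y_0$. ∎

### C.4 Proof of Theorem 3.3

The left inequalities follow from the triangle inequality. Write $V=V(p_G,p_{G_*})$.

(a) List the atoms of $G$ and those of $G_*$ as at most $2K$ vertices. Join two vertices when their $\Delta$-distance is less than $\delta/(4K)$. Each connected component has diameter less than $\delta/2$. It therefore contains at most one true atom, and if it contains $h_i^*$, all its fitted atoms are assigned to $h_i^*$.

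Different connected components are at distance at least $\delta/(4K)$. Apply Theorem 3.2 to $p_G-p_{G_*}$, with $I$ equal to one connected component. Let $T$ index the fitted atoms in that component. If it contains $h_i^*$, then
$$
\Big\|\sum_{j\in T}p_jh_j-p_i^*h_i^*\Big\|_1\le CV .
$$
If it contains no true atom, then $\sum_{j\in T}p_j\le CV$. These atoms contribute at most $CV$ to $\mathcal D$, wherever they are assigned. Summing over the connected components proves (a).

(b) If $\mathcal D(G,G_*)\ge c_0$, then $W_1\le1\le\mathcal D/c_0$. Otherwise no $I_i$ is empty. As $G$ has at most $k$ atoms, we may relabel so that $I_i=\{i\}$.

Put $\epsilon_i=\|p_ih_i-p_i^*h_i^*\|_1$. Integration and the triangle inequality give
$$
|p_i-p_i^*|\le\epsilon_i,\qquad \max(p_i,p_i^*)\,V(h_i,h_i^*)\le\epsilon_i. \tag{10}
$$
Couple mass $\min(p_i,p_i^*)$ between $h_i$ and $h_i^*$, and couple the remaining mass arbitrarily. This yields $W_1\le2\sum_i\epsilon_i=2\mathcal D$. In both cases, (a) completes the proof. ∎

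### C.5 Proof of Corollary 3.4

The bounds on the first two expectations follow from Theorems 3.1 and 3.3.

For the third, Theorem 3.1 shows that with probability at least $1-Ce^{-\sqrt n/C}$, both $p_{\widehat G_{n,k}}$ and $p_{\widehat G_{n,K}}$ are within Hellinger distance $n^{-1/4}/2$ of $p_{G_*}$. On this event $\hat k\le k$. If $G$ has fewer than $k$ atoms, some $I_i$ is empty, so $H(p_G,p_{G_*})\ge c_0/C$ by Theorem 3.3(a). Thus $\hat k=k$ on this event once $n$ exceeds a constant. Since $W_1\le1$, the third bound follows.

For the lower bound, take the atoms of any member of the class. Let $G_t$ give them the weights $1/k+t,\ 1/k-t,\ 1/k,\dots,1/k$. For small $t>0$, $G_t$ is in the class and $|p_{G_t}-p_{G_0}|\le kt\,p_{G_0}$. Hence
$$
H(p_{G_t},p_{G_0})\le kt,\qquad W_1(G_t,G_0)\ge V(p_{G_t},p_{G_0})=t\,V(h_1^*,h_2^*).
$$
Le Cam's two-point argument, with $t$ a small multiple of $n^{-1/2}$, gives the claim. ∎

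### C.6 Proof of Theorem 3.5

Suppose that $h_1^*$ and $h_2^*$ have the same precision field. Represent them by flows $S_1,S_2$ from the model, and write $Q_i,J_i$ for $Q_{S_i},J_{S_i}$.

**Step 1: Opposite fluxes.** By (5), $v=(Q_1-Q_2)/2$ is a node built from the gate values of $S_1$ and $S_2$. With $\chi=\prod_j\operatorname{sech}x_j$, define
$$
w_1=p_2^*\,\chi J_2\,\sigma(v),\qquad w_2=-p_1^*\,\chi J_1\,\sigma(-v).
$$
Both $\sigma(v)e^{-Q_1/2}$ and $\sigma(-v)e^{-Q_2/2}$ equal $(e^{Q_1/2}+e^{Q_2/2})^{-1}$. Therefore
$$
p_1^*w_1h_1^*+p_2^*w_2h_2^*=0. \tag{11}
$$

**Step 2: The extra layer.** By the proof of Lemma C.1, for some $m\ge1$ we can write $w_i=\sum_{|\alpha|<m}r_{i\alpha}x^\alpha$. Here each $r_{i\alpha}$ is $\chi$ times a polynomial in gate values that satisfy A1. If the flows are autoregressive, Lemma B.3 allows $m=1$. Put
$$
\psi_{i,t}(x)=\sum_{|\alpha|<m}t^{m-|\alpha|}\,r_{i\alpha}(x)\prod_j\tanh(tx_j)^{\alpha_j},\qquad S_{i,t}(x)=S_i\big(x+\psi_{i,t}(x)e_1\big).
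$$
The function $\psi_{i,t}$ is a node of a network that satisfies A1 and has weights polynomial in $t$.

The gradients of the gate values grow at most polynomially, while $\chi$ and $\nabla\chi$ decay exponentially. Hence $|\psi_{i,t}|+|\nabla\psi_{i,t}|\le C|t|$ for $|t|\le1$. For small $|t|$, the added layer is thus a contractive residual layer, and $S_{i,t}$ is an architecture satisfying A1 and A2.

Let $h_{i,t}$ be its density. Let $\mathcal H'$ consist of $\mathcal H$ and these densities for $0\le t\le t_0$, with $t_0$ small. Obtain $G_t$ from $G_*$ by replacing $h_i^*$ with $h_{i,t}$ for $i=1,2$.

**Step 3: Taylor expansion.** As a power series in $t$, $\psi_{i,t}=t^mw_i+O(t^{m+2})$. Hence
$$
h_{i,t}=h_i^*(x+\psi_{i,t}e_1)\,(1+\partial_1\psi_{i,t})=h_i^*+t^m\partial_1(w_ih_i^*)+O(t^{m+1}).
$$
By Lemma C.1 and Taylor's theorem, this expansion holds in $L^1$. The function $w_ih_i^*$ is nonzero and tends to zero at infinity, so $\partial_1(w_ih_i^*)\not\equiv0$. Thus $V(h_{i,t},h_i^*)\asymp t^m$. The true atoms are distinct, so $G_t$ has $k$ atoms for small $t$ and $W_1(G_t,G_*)\asymp t^m$.

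By (11), the derivatives of $p_{G_t}(x)$ of orders $1,\dots,m$ vanish at $t=0$. The same then holds for $\sqrt{p_{G_t}(x)}$. By Lemma C.1, the derivative of order $m+1$ of the latter has a square-integrable envelope. Hence $H(p_{G_t},p_{G_*})=O(t^{m+1})$.

Le Cam's two-point argument, with $t^{m+1}$ a small multiple of $n^{-1/2}$, gives the lower bound on the risk. ∎

### C.7 Proof of Theorem 3.6

Write $G$ and $G'$ with $K$ atoms each, allowing repetitions and zero weights. Fix one of the finitely many choices of architectures. The joint parameter $\omega$ ranges over a product of simplices and cubes. Lemma C.2 gives functions $a$ and $a_{ij}$, with analytic squares, such that
$$
V(p_G,p_{G'})\asymp a(\omega),\qquad V(h_i,h_j')\asymp a_{ij}(\omega).
$$
Then $W_1(G,G')\asymp\widetilde W(\omega):=\min_q\sum_{i,j}q_{ij}a_{ij}(\omega)$.

The value of a finite transport problem is a continuous semialgebraic function of its costs and marginals. So $\widetilde W$, like $a$, is continuous and subanalytic. If $a(\omega)=0$, then $G=G'$ by Theorem 2.5(b), and $\widetilde W(\omega)=0$. Now (F5) gives the inverse bound, and we may take $r\ge1$ because $W_1\le1$. The rate follows from Theorem 3.1 and Jensen's inequality. ∎

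### C.8 Proof of Theorem 4.1

Let $V$ denote the left side. The triangle inequality bounds $V$ by the right side, so we prove the converse.

The set $\mathcal H\cup\mathcal F$ is a model. Since $\Lambda_{h_0}$ is analytic and nonconstant, it is nonconstant on the unit ball. Hence there is $\delta>0$ with $\Delta(h_0,f)\ge2\delta$ for every Gaussian density $f$. We apply Theorem 3.2 to the difference of the two mixtures.

**Case 1: $\Delta(h,h_0)>\delta$.** Let $I$ consist of the term $h_0$ alone. Then $c_0\le1-\lambda^*\le CV$. The right side of the theorem is at most $4$, so the claim follows.

**Case 2: $\Delta(h,h_0)\le\delta$.** Both $h$ and $h_0$ are at distance at least $\delta$ from all Gaussians. Let $I$ consist first of these two terms and then of the remaining terms. This gives
$$
\|(1-\lambda)h-(1-\lambda^*)h_0\|_1+\|\lambda F-\lambda^*F_*\|_1\le CV .
$$
Applying (10) to each summand, we find that $|\lambda-\lambda^*|$, $c_0V(h,h_0)$ and $\max(\lambda,\lambda^*)V(F,F_*)$ are all at most $CV$. ∎
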